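\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\set}[1]{\mathbf{#1}}

\title{Projected Gaussian Densities without Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting a Gaussian posterior onto a constraint set gives the boundary of that set positive probability. Everink, Dong and Andersen showed that if the set is polyhedral and distances are measured with the precision matrix, then the density on each face is a multiple of the original Gaussian density. In this paper, we give a short and self-contained proof of their theorem. We delete the constraints that are inactive on the face, after which the projection no longer moves the coordinates along the face, and the theorem follows from independence. The proof needs no optimality conditions, no description of normal cones and no integration over them. It applies equally to degenerate faces and to constraint sets with empty interior.
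\end{abstract}

\section{Introduction}

In many Bayesian inverse problems, the unknown $\vec{x}\in\R^n$ belongs to a set $\set{C}$ and is expected to lie on its boundary, as does a nonnegative image with a black background. A posterior with a density on $\R^n$ cannot express this expectation. One remedy is to sample from an unconstrained posterior and move each sample to the nearest point of $\set{C}$. This was done for nonnegativity constraints in \cite{BF,BH}, and a general theory is given in \cite{ASPCD}. For a Gaussian posterior that is projected onto a polyhedral set in the norm of its precision matrix, Everink, Dong and Andersen \cite[Theorem 2.6]{EDA} proved that the density on the relative interior of each face is proportional to the unprojected density. This Gaussian decomposition is the basis of their Gibbs sampler, and they later extended it to piecewise linear regularization \cite{EDA2}.

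The proofs that we know of start by finding all points that are projected onto a given face $\set{F}$. In \cite{EDA}, the optimality condition describes these points through the normal cone, which is constant on the relative interior of $\set{F}$. Two lemmas then express the density as an integral over that cone, the cone is parameterized by generators, and the Gaussian exponent is expanded. The shortest earlier argument known to us comes from the theory of conic intrinsic volumes \cite{McM,MT,AL}, with related computations in constrained testing going back to \cite{Kudo}. It is stated for cones and standard Gaussians, but adapts to the present setting. One shows that the points projected onto $\relint(\set{F})$ form the orthogonal sum of $\relint(\set{F})$ and the normal cone, and then uses that orthogonal components of a Gaussian are independent; see \cite[equation (2.7) and the proof of Theorem 3.1]{AL}. Recently, Lee, Bhattacharya and Subba Rao \cite[Theorem 2.1]{LBS} described the same sets for linearly independent constraints, using first-order conditions and Schur complements.

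In this paper, we show that these sets need not be found. Deleting the inactive constraints turns $\set{C}$ into a cylinder, and projecting onto a cylinder leaves the coordinates along its axis unchanged. This one observation replaces the optimality condition, the constancy of the normal cone and its orthogonality to the face. The ingredients themselves are classical. We take the independence step from the argument above, and deleting inactive constraints is standard in convex optimization. The cylinder is the tangent cone at the face \cite[Section 2.3]{AL}, whose use in statistics as a local substitute for the constraint set goes back to Chernoff \cite{Chernoff}. Our contribution is the shorter proof that results from combining them.

Section \ref{sec:main} contains the theorem and its complete proof. In Section \ref{sec:examples}, we apply the argument to halfspaces, degenerate faces and convex sets that are not polyhedral.

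\section{Projected Gaussian distribution on a polyhedral set}\label{sec:main}

In this section, we fix the notation, work out the simplest example and then reduce every face of every polyhedral set to a computation of the same kind.

\subsection{Oblique projection}

We work in the setting of \cite{EDA}.

\begin{assumption}\label{as:gauss}
We have $\vec{x}^\star\sim\mathcal{N}(\vec{\mu},\Sigma)$, where $\vec{\mu}\in\R^n$ is arbitrary and $\Sigma$ is symmetric positive definite. The density of $\vec{x}^\star$ is denoted by $\pi_{\vec{x}^\star}$.
\end{assumption}

\begin{definition}
For a nonempty, closed, convex set $\set{C}\subseteq\R^n$, let
\[
\Pi_{\set{C}}(\vec{x}) := \argmin_{\vec{z}\in\set{C}}\ (\vec{x}-\vec{z})^T\Sigma^{-1}(\vec{x}-\vec{z}).
\]
We call $\Pi_{\set{C}}$ the oblique projection and $\Pi_{\set{C}}(\vec{x}^\star)$ the projected Gaussian.
\end{definition}

The minimizer is unique and depends continuously on $\vec{x}$, so $\Pi_{\set{C}}(\vec{x}^\star)$ is a random vector. The set $\set{C}$ is \emph{polyhedral} if it is defined by finitely many constraints $\vec{a}_i^T\vec{x}\le b_i$, which may be dependent or redundant. A \emph{face} is a convex subset $\set{F}\subseteq\set{C}$ that contains every segment in $\set{C}$ whose relative interior it meets. We write $\aff(\set{F})$ for its affine hull, $\relint(\set{F})$ for its interior within $\aff(\set{F})$, and $\mathrm{d}\vec{z}$ for Lebesgue measure on $\aff(\set{F})$. On a zero-dimensional space, Lebesgue measure means the unit point mass.

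\subsection{A motivating example}

Let $\Sigma=I$ and $\set{C}=\R^{n-1}\times(-\infty,0]$, and split $\vec{x}^\star=(\vec{u}^\star,v^\star)$ accordingly. Then
\[
\Pi_{\set{C}}(\vec{x}^\star)=(\vec{u}^\star,\min\{v^\star,0\}).
\]
Thus $v^\star$ decides whether the sample lands on the boundary, and $\vec{u}^\star$ decides where. The two are independent, so the density on the boundary is $\Prob(v^\star\ge0)$ times the density of $\vec{u}^\star$. Note that the formula $\min\{v^\star,0\}$ only affects the constant. Any other function of $v^\star$ would have served as well.

\subsection{Gaussian decomposition}

The following theorem is \cite[Theorem 2.6]{EDA}, with the existence of the density and the positivity of the constant made explicit.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:gauss}, let $\set{F}$ be a nonempty face of a polyhedral set $\set{C}\subseteq\R^n$. There is a constant $p_{\set{F}}>0$ such that, for every Borel set $\set{E}\subseteq\relint(\set{F})$,
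\begin{equation}\label{eq:main}
\Prob\big(\Pi_{\set{C}}(\vec{x}^\star)\in\set{E}\big)
= p_{\set{F}}\,
\frac{\int_{\set{E}}\pi_{\vec{x}^\star}(\vec{z})\,\mathrm{d}\vec{z}}
     {\int_{\aff(\set{F})}\pi_{\vec{x}^\star}(\vec{z})\,\mathrm{d}\vec{z}}.
\end{equation}
That is, the projected Gaussian has a density on $\relint(\set{F})$, and this density is a positive multiple of $\pi_{\vec{x}^\star}$.
\end{theorem}

\begin{proof}
Put the origin in $\relint(\set{F})$ and choose a basis, orthonormal for the inner product $\vec{x}^T\Sigma^{-1}\vec{y}$, whose first $k$ vectors span $\aff(\set{F})$. The ratio in \eqref{eq:main} is the same in all affine coordinates, so we may assume that $\Sigma=I$ and $\aff(\set{F})=\R^k\times\{\vec{0}\}$. Write points as $(\vec{u},\vec{v})\in\R^k\times\R^{n-k}$. The two blocks of $\vec{x}^\star=(\vec{u}^\star,\vec{v}^\star)$ are independent.

Keep only the constraints that hold with equality on all of $\set{F}$. They hold with equality on $\R^k\times\{\vec{0}\}$, so they have the form $B\vec{v}\le\vec{0}$ and define a cylinder
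\[
\set{T}=\R^k\times\set{D},\qquad \set{D}=\{\vec{v}\mid B\vec{v}\le\vec{0}\}.
\]
The deleted constraints are strict on $\relint(\set{F})$, since a linear function that attains its maximum over $\set{F}$ at a relative interior point is constant on $\set{F}$. Hence $\set{C}$ and $\set{T}$ coincide near every $\vec{z}\in\relint(\set{F})$. Local minimizers of convex problems are global, so for such $\vec{z}$,
\begin{equation}\label{eq:local}
\Pi_{\set{C}}(\vec{x})=\vec{z}\iff\Pi_{\set{T}}(\vec{x})=\vec{z}.
\end{equation}
But $\Pi_{\set{T}}(\vec{u},\vec{v})=(\vec{u},\Pi_{\set{D}}(\vec{v}))$, where $\Pi_{\set{D}}$ is the Euclidean projection. By independence,
\[
\Prob\big(\Pi_{\set{C}}(\vec{x}^\star)\in\set{E}\big)
=\Prob\big(\Pi_{\set{D}}(\vec{v}^\star)=\vec{0}\big)\,
 \Prob\big((\vec{u}^\star,\vec{0})\in\set{E}\big).
\]
Since $\pi_{\vec{x}^\star}(\vec{u},\vec{0})=\pi_{\vec{u}^\star}(\vec{u})\pi_{\vec{v}^\star}(\vec{0})$, this is \eqref{eq:main} with $p_{\set{F}}=\Prob(\Pi_{\set{D}}(\vec{v}^\star)=\vec{0})$.

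It remains to check that $p_{\set{F}}>0$, which is clear if $k=n$. If $B\vec{w}=\vec{0}$, then the points $\pm(\vec{0},\epsilon\vec{w})$ lie in $\set{T}$, hence in $\set{C}$ for small $\epsilon>0$, hence in the face $\set{F}$, and so $\vec{w}=\vec{0}$. The rows of $B$ therefore span $\R^{n-k}$, and the vectors $\vec{v}=B^T\vec{t}$ with $\vec{t}\ge\vec{0}$ fill a set of positive volume, which $\vec{v}^\star$ hits with positive probability. Each of them has $\Pi_{\set{D}}(\vec{v})=\vec{0}$, because
\[
\|\vec{v}-\vec{w}\|_2^2=\|\vec{v}\|_2^2-2\vec{t}^TB\vec{w}+\|\vec{w}\|_2^2\ge\|\vec{v}\|_2^2
\quad\text{for all }\vec{w}\in\set{D}.\qedhere
\]
\end{proof}

The proportionality is obtained without evaluating $\Pi_{\set{D}}$ at a single point. The vectors $B^T\vec{t}$ in the positivity check are the normal vectors of the earlier proofs, but we never need to know that they are the only points mapped to $\vec{0}$.

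\section{Analytic examples and an extension}\label{sec:examples}

In this section, we give three uses of the argument, none of which is needed for Theorem \ref{thm:main}. Note first that, in the original coordinates, the constant found in the proof is
\begin{equation}\label{eq:constant}
p_{\set{F}}=\Prob\big(\Pi_{\set{T}}(\vec{x}^\star)\in\aff(\set{F})\big).
\end{equation}
For $\Sigma=I$ and $\vec{\mu}\in\aff(\set{F})$, this is the classical external angle of $\set{C}$ at $\set{F}$; see \cite[Section 2.3]{AL}.

\subsection{Halfspace}

Let $\set{C}=\{\vec{x}\mid\vec{a}^T\vec{x}\le b\}$ with $\vec{a}\ne\vec{0}$, let $\set{F}$ be its boundary, and put $\gamma=(b-\vec{a}^T\vec{\mu})/\sqrt{2\vec{a}^T\Sigma\vec{a}}$. Here $\set{T}=\set{C}$, so \eqref{eq:constant} gives $p_{\set{F}}=\Prob(\vec{a}^T\vec{x}^\star\ge b)=\frac12\erfc(\gamma)$. The denominator in \eqref{eq:main} is the density of $\vec{a}^T\vec{x}^\star/\|\vec{a}\|_2$ at $b/\|\vec{a}\|_2$, which equals $\|\vec{a}\|_2\,e^{-\gamma^2}/\sqrt{2\pi\vec{a}^T\Sigma\vec{a}}$. The density on the boundary is therefore
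\[
\sqrt{\frac{\pi\,\vec{a}^T\Sigma\vec{a}}{2\,\vec{a}^T\vec{a}}}\;e^{\gamma^2}\erfc(\gamma)\,\pi_{\vec{x}^\star}(\vec{z}).
\]
This recovers \cite[equation (2.5)]{EDA} without the Jacobian and the tabulated integral used there.

\subsection{Degenerate faces}

As written, the proof in \cite{EDA} takes the normal cone to be the set of nonnegative combinations of linearly independent vectors. Some common constraint sets have faces that are not of this kind. Every normal cone of the probability simplex contains a line. For the unit $\ell_1$ ball in $\R^4$, the normal cone of the edge between the first two unit vectors has dimension three, but it has the four extreme rays spanned by $(1,1,\pm1,\pm1)$. The earlier proof is easily repaired by integrating over the cone without using generators. In the proof above, these cases only mean that $B$ has more rows than columns, and nothing has to be changed.

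\subsection{Flat parts of convex sets}

Polyhedrality is only essential for the positivity of the constant. The following proposition covers, for instance, the straight edges of the quarter disc considered in \cite{EDA}.

\begin{proposition}
Under Assumption \ref{as:gauss}, let $\set{F}$ be a nonempty convex subset of a closed, convex set $\set{C}\subseteq\R^n$. There is a constant $p_{\set{F}}\ge0$ such that \eqref{eq:main} holds for every Borel set $\set{E}\subseteq\relint(\set{F})$.
\end{proposition}

\begin{proof}
Choose coordinates as in the proof of Theorem \ref{thm:main}, put $\set{L}=\R^k\times\{\vec{0}\}$, and let $\set{T}$ be the closure of $\set{C}+\set{L}$. Then $\set{T}=\R^k\times\set{D}$ for a closed, convex set $\set{D}$, so it suffices to verify \eqref{eq:local} for $\vec{z}\in\relint(\set{F})$. If $\Pi_{\set{T}}(\vec{x})=\vec{z}$, then $\Pi_{\set{C}}(\vec{x})=\vec{z}$, because $\vec{z}\in\set{C}\subseteq\set{T}$. Otherwise, some point $\vec{c}+\vec{l}$ with $\vec{c}\in\set{C}$ and $\vec{l}\in\set{L}$ is strictly closer to $\vec{x}$ than $\vec{z}$ is. By convexity of the distance, so is
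\[
(1-\epsilon)\vec{z}+\epsilon(\vec{c}+\vec{l})
=(1-\epsilon)\Big(\vec{z}+\frac{\epsilon}{1-\epsilon}\,\vec{l}\Big)+\epsilon\vec{c},
\qquad 0<\epsilon<1.
\]
For small $\epsilon$, the point in the large parentheses lies in $\set{F}$, so the right-hand side lies in $\set{C}$. Hence $\Pi_{\set{C}}(\vec{x})\ne\vec{z}$.
\end{proof}

The constant can now vanish, as it does when $\set{F}$ is a single boundary point of a disc.

\section{Conclusion}

We have derived the Gaussian decomposition of \cite{EDA} from two facts: a polyhedral set coincides with a cylinder near the relative interior of a face, and the components of a Gaussian along and across that cylinder are independent. The proof also shows why the precision matrix is the natural choice of norm, since with this choice the same coordinates separate both the least squares problem and the distribution. The remaining geometry is contained in the single probability $p_{\set{F}}$, which cancels when one conditions on the face.

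\end{document}
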